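# On the limits of Bayesian calibration in overparametrized random features models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarté, Loureiro, Krzakala and Zdeborová observed that a Bayesian last layer tuned by evidence maximization stays well calibrated as the number of random features grows. We show where this behaviour ends. We study their model in the proportional limit, with $n$ Gaussian inputs in dimension $d$, $p$ features, an isotropic Gaussian prior, and an odd Lipschitz activation with both a linear and a nonlinear component.

Suppose that $n/d$ is large and the label noise is at most a small multiple of $(d/n)^{1/3}$. We prove that the exact posterior and its Laplace approximation have test loss at least of order $(d/n)^{1/3}$, for every width and every prior variance. This is the error scale forced at the interpolation threshold, which we locate at $p\asymp n^{2/3}d^{1/3}$.

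For noise of smaller order and widths far beyond the threshold, we determine the exact posterior predictive to leading order as $n/d\to\infty$. At the evidence-maximizing prior it is maximally underconfident: its predictions in any fixed confidence bin above $1/2$ are correct with probability tending to one. In the same regime, temperature-scaled logistic regression beats the lower bound by an unbounded factor. The proofs use neither the replica method nor Gaussian equivalence.

## 1 Introduction

Averaging the last layer of a network over a Gaussian-prior posterior is a standard remedy for overconfidence. Clarté et al. (2022) compared this remedy with empirical risk minimization in the random features model. In the settings they evaluated, the empirical Bayes classifier, whose prior variance maximizes the evidence, was close to calibrated at all widths. The Laplace approximation was over- or underconfident depending on the regularization. It is natural to ask whether the first observation can be turned into a general guarantee, or at least whether some prior variance always makes these classifiers competitive.

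We answer both questions negatively within the same model. Throughout, the activation is odd and Lipschitz with nonzero linear and nonlinear parts, and $d\to\infty$ at fixed $n/d$ and $p/d$ before any other limit is taken.

- For large $n/d$ and low label noise, we prove a lower bound of order $(d/n)^{1/3}$ on the test loss, and on the sum of test error and calibration error. It holds for the exact posterior and for the Laplace approximation, at every width and simultaneously for all prior variances (Theorem 3.1).
- For still lower noise and widths far beyond the interpolation threshold, we compute the evidence and the exact predictive distribution as $n/d\to\infty$ (Theorem 3.2). The bound on the sum is then attained in order, and miscalibration accounts for all of it (Corollary 3.3).
- Low noise is not needed if the activation has a weak linear part. With a unit-norm logit teacher, and $n/d$ and $p/n$ large, empirical Bayes can nearly reach the oracle error while reporting probabilities arbitrarily close to $1/2$ (Corollary 3.3).

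In the low-noise regime, the posterior therefore misses the second descent. Past the interpolation threshold its error becomes much smaller, but the order of its reported uncertainty stays the same.

**Related work –** The closest work is Clarté et al. (2022). Its empirical Bayes formulas come from the replica method, and are proved there for a message-passing estimator that stands in for the posterior. Our statements concern the posterior itself. Rigorous high-dimensional results on posteriors include Barbier et al. (2021) and Hodgkinson et al. (2023) for regression, and Sáenz and Sur (2026) for marginals in generalized linear models. For point estimators, Bai et al. (2021) prove overconfidence, while Clarté et al. (2023) and Li and Sur (2025) analyse recalibration. Separability thresholds for random features are characterized asymptotically by Montanari et al. (2019, 2023). We need only the order of the threshold and prove it directly.

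Two ideas behind our result come from earlier work. Dietrich et al. (1999) studied a kernel support vector machine learning a linear rule by statistical mechanics methods. They found that the nonlinear part of the kernel acts as a diagonal term, that the linear weight grows as $(n/d)^{1/3}$, and that the fraction of support vectors decays as $(d/n)^{1/3}$. Adlam et al. (2020) argued, with experiments on Gaussian process classifiers, that standard priors overstate label noise and that this causes the cold posterior effect. See also Aitchison (2021) and Kapoor et al. (2022).

Underconfidence of the Laplace approximation was reported by Kuss and Rasmussen (2005). Other failures of misspecified Bayesian methods appear in Marion and Saad (1995) and Grünwald and Langford (2007). We know of no earlier lower bound for these classifiers that is uniform in the width and the prior variance.

**Notation –** The sigmoid is $\sigma$, and $\gamma=\mathcal N(0,I_p)$. The variables $G$ and $\xi$ are independent, standard normal and standard logistic. "W.h.p." means with probability tending to one as $d\to\infty$ at fixed $n/d$ and $p/d$, and $o_d(1)$ denotes a quantity vanishing in that limit. The positive constants $c,C$ may change from line to line and do not depend on these two ratios.

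## 2 Setting

### 2.1 The random features model

Let $x\sim\mathcal N(0,I_d)$, and let $F\in\mathbb R^{p\times d}$ have independent $\mathcal N(0,1/d)$ entries and rows $f_j$. The features and the score are
$$\varphi(x)=\phi(Fx)/\sqrt p,\qquad S_\theta(x)=\theta\cdot\varphi(x).$$
We assume that
$$\phi(t)=\kappa t+\psi(t),\quad \kappa>0,\quad \psi\text{ odd and Lipschitz},\quad \mathbb E[G\psi(G)]=0,\quad \mathbb E\psi(G)^2=1 .$$
Up to a constant factor, which only rescales the prior, this covers erf and tanh. In the notation of Clarté et al. (2022), $\kappa=\kappa_1/\kappa_\star$.

For a unit vector $e$, write $z=e\cdot x$ and $x^\perp=x-ze$. The label is
$$y=\operatorname{sign}(z+\zeta),\qquad \tau:=(\mathbb E|\zeta|^3)^{1/3},$$
where $\zeta$ is symmetric and independent of $x$. The logit teacher with squared norm $\rho$ and extra noise $\tau_0$ is the case $\zeta=(\xi+\tau_0G)/\sqrt\rho$. We observe $n$ independent pairs $(x_i,y_i)$ and put $v_i=y_i\varphi(x_i)$.

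Two scales govern the results:
$$W=(\kappa^2n/d)^{1/3},\qquad N=\frac nW=\frac{dW^2}{\kappa^2}=\kappa^{-2/3}n^{2/3}d^{1/3}.$$
**We assume $\tau W\le1$ throughout.**

### 2.2 Classifiers and measures of uncertainty

**Bayesian classifiers –** We scale the weights so that the prior is $\gamma$. For $\lambda>0$, the posterior and its prediction are
$$Q_\lambda(d\theta)=\frac1{Z_\lambda}\prod_{i=1}^n\sigma\Big(\frac{v_i\cdot\theta}{\sqrt\lambda}\Big)\gamma(d\theta),\qquad \hat f_\lambda(x)=\int\sigma\Big(\frac{S_\theta(x)}{\sqrt\lambda}\Big)Q_\lambda(d\theta).$$
This is logistic regression with prior $\mathcal N(0,I_p/\lambda)$. We call $\hat\lambda$ *evidence-tuned* if $Z_{\hat\lambda}\ge\frac12\sup_\lambda Z_\lambda$, a definition that does not require the supremum to be attained.

The Laplace classifier $\hat f^{\rm Lap}_\lambda$ replaces $Q_\lambda$ by $\mathcal N(\hat\theta_\lambda,\mathcal H^{-1})$. Here $\hat\theta_\lambda$ is the mode of $Q_\lambda$, and $\mathcal H$ is the Hessian of its negative log-density at the mode.

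**Empirical risk classifier –** With temperature $T>0$, this is $\hat f^{\rm erm}_{\lambda,T}(x)=\sigma\big(S_{\hat\theta_\lambda}(x)/(T\sqrt\lambda)\big)$.

**Performance and uncertainty –** All measures are conditional on $F$ and the training set. For a classifier $f$, let $\mathcal E$ be the error of predicting $+1$ when $f\ge1/2$, and let $\mathcal L$ be the test log-loss. Define also
$$\mathrm{ECE}=\mathbb E|f-\mathbb P(y=1\mid f)|,\qquad U=\mathbb E\min(f,1-f),\qquad R=\mathbb E|f-\mathbf 1_{y=1}|.$$
Thus $U$ is the error rate that the classifier predicts for itself. These quantities satisfy
$$U-\mathcal E\le \mathrm{ECE}\le R\le\min(U+\mathcal E,\ \mathcal L).\tag{1}$$
Indeed, $U-\mathcal E=\mathbb E[(\mathbf 1_{y=1}-f)\hat y]$, where $\hat y$ is the predicted label. The second inequality is Jensen's, and the last holds pointwise.

## 3 Results

### 3.1 A lower bound for every width and prior variance

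**Theorem 3.1 (Uncertainty floor).** *There are $c,C>0$, depending only on $\phi$, with the following property. If $W\ge1$ and $\tau W\le1$, then w.h.p. the following hold simultaneously for all $\lambda>0$ and both $f\in\{\hat f_\lambda,\hat f_\lambda^{\rm Lap}\}$.*

*(a) Whatever the ratio $p/d$, we have $R(f)\ge c/W$. Consequently*
$$\mathcal L(f)\ge c/W,\qquad 2\mathcal E(f)+\mathrm{ECE}(f)\ge c/W .$$

*(b) If $p\ge CN$, then $\mathbb P_x\big(\tfrac14\le f(x)\le\tfrac34\big)\ge c/W$.*

*(c) Some $\theta$ satisfies $v_i\cdot\theta>0$ for all $i$ if $p\ge CN$, and none does if $p\le cN$.*

The theorem covers any data-dependent choice of $\lambda$. Since $R$ is affine in $f$, part (a) also covers any hyperprior on $\lambda$.

**Proof idea:** Beyond the threshold, the data can be separated with unit margin by a vector of squared norm $O(N)$. For bounded $\lambda$, this bounds the relative entropy of the posterior to the prior by $O(N)$. That budget allows a mean score of slope $O(W)$, but it cannot remove the prior variance from most of the $p$ directions. The classifier therefore hesitates on a set of probability at least of order $1/W$. Below the threshold, every weight vector already has error at least of that order. The proof is in Appendix B.

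### 3.2 The calibration of empirical Bayes

Fix $\psi$ and consider a sequence of models with $p/N\to\infty$, in one of two regimes.

- **(A) Clean labels.** The constant $\kappa$ is fixed, $n/d\to\infty$ and $\tau W\to0$. Any fixed ratio $p/n>0$ is allowed. Let $\nu(dt)=\sqrt{2/\pi}\,\mathbf 1_{t>0}\,dt$.
- **(B) Weak linear component.** The value of $W$ and the law of $\zeta$ are fixed, and $\kappa\to0$, so that $n/d\to\infty$. Let $\nu$ be $W$ times the law of $Wyz$.

We write $o(1)$ for convergence to zero in probability when $d\to\infty$ first and the limit along the sequence is taken second. For $\lambda\ge0$, let
$$H_\lambda(t)=\mathbb P(G+\sqrt\lambda\,\xi\le t),\qquad \ell_\lambda=-\log H_\lambda,\qquad J_\lambda(\omega)=\frac{\omega^2}2+\int\ell_\lambda(\omega t)\,\nu(dt).$$
The function $J_\lambda$ has a unique minimizer $\omega_\lambda>0$. Denote its minimum by $J^*_\lambda$. In regime (A),
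$$\omega_\lambda=\Big(\sqrt{2/\pi}\int_0^\infty\ell_\lambda(t)\,dt\Big)^{1/3},\qquad J_\lambda^*=\tfrac32\omega_\lambda^2 .$$

**Theorem 3.2 (Evidence and predictive distribution).** *In either regime, for every fixed $\Lambda$ and uniformly over $\lambda\in(0,\Lambda]$,*
$$-\frac1N\log Z_\lambda=J^*_\lambda+o(1),\qquad W\,\mathbb E_x\big|\hat f_\lambda(x)-H_\lambda(\omega_\lambda Wz)\big|=o(1).$$
*There is a fixed $\Lambda$ such that, with probability tending to one, every evidence-tuned $\hat\lambda$ is at most $\Lambda$. In regime (A), moreover, $\hat\lambda=o(1)$.*

**Proof idea:** We bound the evidence from above by keeping only the $O(N)$ samples nearest the decision boundary. A matching lower bound must handle all $n$ samples, whose kernel matrix is singular when $p<n$. For this we prove a reverse Hölder inequality for monotone functions, which needs a lower bound on the kernel only along nonnegative vectors. The two bounds identify the linear part of the score, and a transport inequality shows that the nonlinear part keeps its prior law. The proof is in Appendix C.

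**Corollary 3.3 (Maximal underconfidence).** *Let $f=\hat f_\lambda$, with $\lambda$ fixed or evidence-tuned.*

*(i) In regime (A), $W\mathcal E=o(1)$, while*
$$WU=K_\lambda+o(1),\qquad W\,\mathrm{ECE}=K_\lambda+o(1),\qquad K_\lambda=\sqrt{2/\pi}\;\frac{\mathbb E(G+\sqrt\lambda\,\xi)_+}{\omega_\lambda}.$$
*Under evidence tuning, the limiting constant is $K_0=1/(\pi\omega_0)\approx0.44$. For all fixed $\frac12<a<b<1$,*
$$\mathbb P\big(y=1\mid f(x)\in[a,b]\big)=1-o(1).$$

*(ii) In regime (B), let $\mathcal E_\star=\mathbb P(y\ne\operatorname{sign}z)$ be the oracle error. Then*
$$\mathcal E=\mathcal E_\star+o(1),\qquad \mathbb E_x|f-\tfrac12|\le W^3+o(1),\qquad \mathrm{ECE}\ge\tfrac12-\mathcal E_\star-W^3-o(1).$$

Part (i) applies to the erf activation with a sufficiently strong logit teacher. Predictions announced with 51–52% confidence are then almost always right, so the binned calibration takes its most negative possible value.

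Part (ii) applies to the teacher in Figure 1 of Clarté et al. (2022), for which $\mathcal E_\star\approx0.332$. Taking $W$ small gives an expected calibration error of about 17%. Neither statement conflicts with their curves, which concern other parameter values.

**Intuition –** The nonlinear part of the features adds a unit-variance term to the score at each new input. The posterior treats this term as label noise. Decreasing $\lambda$ removes the logistic noise $\sqrt\lambda\,\xi$ but leaves this term in place. A slope $w$ along the teacher costs $dw^2/2\kappa^2$ in the prior and order $n/w$ in the likelihood, so the slope settles at order $W$ however accurately its direction is known.

### 3.3 Temperature scaling

The same features and data allow a much smaller loss.

**Proposition 3.4.** *If $W\ge1$ and $\tau W\le1$, then for a constant $C$ depending only on $\phi$,*
$$\limsup_{d\to\infty}\ \mathbb E\inf_{\lambda,T>0}\mathcal L\big(\hat f^{\rm erm}_{\lambda,T}\big)\le C\Big(\tau+\sqrt{d/n}+\sqrt{d/p}\Big).$$

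In regime (A), the right-hand side is of smaller order than $1/W$. Even when every method is tuned on the test loss, both Bayesian classifiers therefore lose to temperature scaling by an unbounded factor. For noiseless labels and $p\ge n$, the comparison is between a lower bound of order $(d/n)^{1/3}$ and an upper bound of order $(d/n)^{1/2}$.

## 4 Conclusion

The good calibration of empirical Bayes in the random features model does not extend to all teachers and activations. With clean labels, the uncertainty reported under an isotropic Gaussian prior cannot fall below the scale set at the interpolation threshold. Evidence maximization, cross-validation of the prior variance and the Laplace approximation are all subject to this bound. Temperature scaling is not.

**Limitations:** We assume Gaussian inputs, odd activations and an isotropic Gaussian prior. Theorem 3.2 is an iterated limit and gives no rate. For the Laplace approximation and for the Bayesian log-loss we prove lower bounds only. The interpolation threshold is located up to constants.

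# Appendix

## A Geometry of the random features

Constants in this appendix depend only on $\psi$, unless a further dependence is indicated.

### A.1 Preliminary estimates

Call a sequence of $k\times d$ matrices $B$ *regular* if $k=O(d)$, $\|B\|=O(1)$, and all entries of $BB^\top-I$ are at most $d^{-2/5}$ in absolute value. The $O(\cdot)$ bounds may depend on the fixed ratios.

Let $X$ have rows $x_i$, and put $F'=F(I-ee^\top)$, $m_i=y_iz_i$ and $b_i=W|z_i|$. Standard Gaussian estimates give the following w.h.p.

- The matrices $F$, $F'$ and $X/\sqrt d$ are regular.
- We have $\|F\|\le2+\sqrt{p/d}$ and $(d/p)\|Fe\|^2=1+o_d(1)$.
- Uniformly in $i$, $|z_i|\le\log d$, and both $\|\psi(Fx_i)\|^2/p$ and $\|Fx_i^\perp\|^2/p$ equal $1+o_d(1)$. In particular $\|v_i\|\le\kappa+2$.

The event $yz<0$ implies $|z|\le|\zeta|$, so $\mathbb E(yz)_-^2\le\tau^3/3$. By Glivenko–Cantelli, w.h.p. $\#\{i:b_i\le t\}\le N(1+t)$ for all $t\ge0$. Hence, w.h.p., for every nonincreasing integrable $\chi\ge0$,
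$$\sum_i(Wm_i)_-^2\le N,\qquad \sum_i\chi(b_i)\le N\Big(\chi(0)+\int_0^\infty\chi\Big).\tag{2}$$
We work on these events. The covariance computation below is the usual linearization of a random kernel (El Karoui, 2010).

**Lemma A.1.** *Let $B$ be regular, $g\sim\mathcal N(0,I_d)$ and $V=(g,\psi(Bg))\in\mathbb R^{d+k}$.*

*(a) We have $\|\mathbb EVV^\top-I\|=o_d(1)$. For each $\eta>0$ there is $T=T(\eta,\psi)$ such that, for large $d$, $\mathbb E\min((h\cdot V)^2,T)\ge1-\eta$ for all unit vectors $h$.*

*(b) If $B'=B(I-ee^\top)$ is also regular, then the covariance of $\psi(Bg)-\psi(B'g)$ has norm $o_d(1)$.*

*(c) Let $V_1,\dots,V_p$ be independent copies of $V$, with $(d+k)/p\le\varrho<1$. W.h.p., the spectrum of $p^{-1}\sum_jV_jV_j^\top$ is within $o_d(1)$ of $[(1-\sqrt\varrho)^2,(1+\sqrt\varrho)^2]$.*

*Proof.* (a) Let $r_j$ be the row norms of $B$, and let $\Gamma$ be the Gram matrix of its normalized rows. The normalized Hermite coefficients $c_{jl}$ of $t\mapsto\psi(r_jt)$ vanish for even $l$. They converge in $\ell^2$, uniformly in $j$, to the coefficients $c_l$ of $\psi$, and $c_1=0$.

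The covariance of $\psi(Bg)$ has entries $\sum_lc_{jl}c_{j'l}\Gamma_{jj'}^l$. Its $l=1$ term has norm $o_d(1)$, as does the cross-covariance with $g$. The terms $l\ge3$ contribute $1+o_d(1)$ on the diagonal and off-diagonal absolute row sums $O(d\cdot d^{-6/5})$. This proves the first claim.

The same calculation shows that the part of $h\cdot V$ of degree above $K$ has variance at most $\sum_{l>K}c_l^2+o_d(1)$. By hypercontractivity, the remaining part $Y$ satisfies $\mathbb EY^4\le9^K(1+o_d(1))$. Now use $\min(Y^2,T)\ge Y^2-Y^4/T$ and the fact that $t\mapsto\min(|t|,\sqrt T)$ is 1-Lipschitz. Choosing $K$ and then $T$ large proves the second claim.

(b) Since $BB'^\top=B'B'^\top$, the same expansion shows that the cross-covariance of $\psi(Bg)$ and $\psi(B'g)$ is $I+o_d(1)$. So are both covariances.

(c) We use Theorems 1.5 and 1.7 of Chafaï and Tikhomirov (2018). They concern centred isotropic vectors $\tilde V$ such that, for every orthogonal projection $P$ of rank $r$,
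$$\mathbb P(\|P\tilde V\|^2-r\ge t)\le \delta_r\,r/t^2\quad\text{for }t\ge\delta'_r\,r,$$
where $\delta_r,\delta'_r\to0$. When the ratio of dimension to sample size is bounded away from zero and at most $\varrho<1$, the expected extreme eigenvalues of the sample covariance lie asymptotically in the stated interval.

The whitened version $\tilde V$ of $V$ is an $O(1)$-Lipschitz image of $g$. Gaussian concentration gives $\mathbb E(\|P\tilde V\|^2-r)^4=O(r^2)$, so the hypothesis holds with $\delta_r'=r^{-1/4}$ and $\delta_r=O(r^{-1/2})$. The singular values of the matrix with rows $\tilde V_j/\sqrt p$ are $O(p^{-1/2})$-Lipschitz in the Gaussian variables, so they concentrate. Part (a) removes the whitening. ∎

Put $u=u(\theta)=\kappa F^\top\theta/\sqrt p$, so that $S_\theta(x)=u\cdot x+\theta\cdot\psi(Fx)/\sqrt p$. Lemma A.1 gives, uniformly in $\theta$,
$$\mathbb E_xS_\theta(x)^2=(1+o_d(1))\Big(\|u\|^2+\frac{\|\theta\|^2}p\Big),\qquad \big\|S_\theta(x)-(u\cdot e)z-S_\theta(x^\perp)\big\|_{L^2}=o_d(1)\frac{\|\theta\|}{\sqrt p}.\tag{3}$$
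The first identity also holds for $S_\theta(x^\perp)$, with $u^\perp$ in place of $u$.

### A.2 A restricted lower bound on the kernel

For $q\in\mathbb R^d$ and $a\in\mathbb R^n$, define
$$\Psi(q,a)=\frac1{\sqrt p}\Big(\sqrt d\,Fq+\sum_ia_iy_i\psi(Fx_i)\Big),\qquad \beta(a)=\frac1{\sqrt N}\sum_ib_i|a_i| .$$
With $q(a)=\kappa d^{-1/2}\sum_ia_iy_ix_i$, we have $\sum_ia_iv_i=\Psi(q(a),a)$ and $e\cdot q(a)=N^{-1/2}\sum_ia_iWm_i$. By (2) and Cauchy–Schwarz,
$$\beta(a)\le e\cdot q(a)+2\|a\|\qquad\text{for }a\ge0.\tag{4}$$

**Lemma A.2.** *For $\eta\in(0,1)$ there is $C_\eta$ such that, if $p\ge C_\eta(N+d)$, then w.h.p., for all $q$ and $a$,*
$$\|\Psi(q,a)\|^2\ge(1-\eta)(\|q\|^2+\|a\|^2)-C_\eta\frac Np\beta(a)^2 .$$

*Proof.* We follow the truncation approach of the small-ball method (Koltchinskii and Mendelson, 2015). Condition on the training set. By homogeneity, it suffices to consider the set $\mathcal A$ of unit vectors $h=(q,a)$ with $\sum_ib_i|a_i|\le\sqrt{p/C_\eta}$. For other unit vectors the right-hand side is negative.

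Let $V_j=(\sqrt df_j,(y_i\psi(f_j\cdot x_i))_i)$. Then
$$\|\Psi(q,a)\|^2\ge\frac1p\sum_j\min((h\cdot V_j)^2,T).$$
By Lemma A.1(a) with $B=X/\sqrt d$, we can choose $T$ so that the right-hand side has mean at least $1-\eta/2$. By symmetrization and contraction, its largest downward deviation over $\mathcal A$ has expectation at most
$$4\sqrt{T/p}\;\mathbb E\sup_{h\in\mathcal A}h\cdot\Xi,\qquad \Xi=(\Xi',\Xi'')=p^{-1/2}\sum_j\pm V_j,$$
with independent uniform signs. For $h\in\mathcal A$,
$$h\cdot\Xi\le\|\Xi'\|+\Big(\sum_i(|\Xi_i''|-b_i)_+^2\Big)^{1/2}+\sqrt{p/C_\eta}.$$
We have $\mathbb E\|\Xi'\|\le\sqrt d$. Each $\Xi_i''$ has bounded fourth moment, so $\mathbb E(|\Xi''_i|-b_i)_+^2\le C(1+b_i)^{-2}$. By (2), these terms sum to at most $CN$. The expected deviation is thus at most $C\sqrt{T/C_\eta}$, which is below $\eta/4$ for large $C_\eta$. Changing one $f_j$ changes the deviation by at most $T/p$, so the bounded differences inequality finishes the proof. ∎

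**Lemma A.3.** *If $p\ge C(N+d)$, then w.h.p. there is $\theta^\circ$ with $\|\theta^\circ\|^2\le CN$ and $v_i\cdot\theta^\circ\ge1+b_i$ for all $i$.*

*Proof.* Lemma A.2 with $\eta=1/2$ and (4) give $\|\sum_ia_iv_i\|^2\ge c(\beta(a)^2+\|a\|^2)$ for $a\ge0$. At most $2N$ indices have $b_i\le1$, so
$$\sum_ia_i(1+b_i)\le2\sqrt N\beta(a)+\sqrt{2N}\|a\|\le C\sqrt N\,\Big\|\sum_ia_iv_i\Big\|\qquad(a\ge0).$$
If the compact convex set $\{(v_i\cdot\theta)_i:\|\theta\|\le C\sqrt N\}$ missed $\prod_i[1+b_i,\infty)$, a strictly separating hyperplane would have a normal $a\ge0$ violating this inequality. ∎

## B Proof of Theorem 3.1

Constants now depend on $\phi$. Since $W\ge1$, we have $d\le\kappa^2N$. In Sections B.1–B.3 we assume $p\ge C_1N$, with $C_1$ large enough that $p\ge d$ and Lemma A.3 applies. That lemma already gives the separability claim in (c).

### B.1 From weight covariance to predictive uncertainty

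**Lemma B.1.** *Let $Q$ be log-concave, with mean $\bar\theta$ and covariance at least $\varsigma^2\Pi$, where $\varsigma\ge0$ and $\Pi$ is an orthogonal projection of rank at least $p/2$. Then $f(x)=\int\sigma(S_\theta(x)/\sqrt\lambda)\,Q(d\theta)$ satisfies*
$$\mathbb P_x\big(\tfrac14\le f\le\tfrac34\big)\ge c\min\Big(1,\frac{\sqrt{d(\varsigma^2+\lambda)}}{\|\bar\theta\|}\Big)-\frac Cd .$$

*Proof.* The map $\varphi$ is $C/\sqrt d$-Lipschitz, and (3) gives $\mathbb E\|\Pi\varphi(x)\|^2\ge\frac12-o_d(1)$. By the Gaussian Poincaré inequality, $\|\Pi\varphi(x)\|\ge1/2$ outside a set of probability $C/d$.

For such $x$, we have $f(x)=\mathbb P(Y>0)$, where $Y=S_\theta(x)+\sqrt\lambda\,\xi$ is log-concave with mean $S_{\bar\theta}(x)$ and variance at least $(\varsigma^2+\lambda)/4$. A log-concave variable has mass at least $\exp(-1)$ on each side of its mean, and its density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007). Hence $f(x)\in[\frac14,\frac34]$ whenever $|S_{\bar\theta}(x)|\le\sqrt{\varsigma^2+\lambda}/20$.

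The function $S_{\bar\theta}$ is odd, so it has median zero. It is $L$-Lipschitz with $L=C\|\bar\theta\|/\sqrt d$. Gaussian isoperimetry gives $\mathbb P(|S_{\bar\theta}|\le t)\ge\mathbb P(L|G|\le t)$, which proves the lemma. ∎

### B.2 The exact posterior

We bound the evidence by the prior mass of a shifted symmetric set, as is customary for Gaussian priors (van der Vaart and van Zanten, 2008). Let
$$\mathcal K=\{g:|v_i\cdot g|\le(1+b_i)/2\text{ for all }i\}.$$
By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With (2), this gives $\gamma(\mathcal K)\ge\exp(-CN)$. By symmetry of $\mathcal K$ and Jensen's inequality, $\gamma(\theta^\circ+\mathcal K)\ge\exp(-\|\theta^\circ\|^2/2)\gamma(\mathcal K)$.

On $\theta^\circ+\mathcal K$ we have $v_i\cdot\theta\ge b_i/2$. By (2), the negative log-likelihood there is at most $CN(1+\sqrt\lambda)$. Since the likelihood never exceeds one,
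$$\mathrm{KL}(Q_\lambda\|\gamma)\le-\log Z_\lambda\le CN(1+\sqrt\lambda).$$
Let $\bar\theta$ be the posterior mean and $\mu_j$ the eigenvalues of the posterior covariance. Gaussians maximize entropy at given covariance, so
$$\|\bar\theta\|^2+\sum_j(\mu_j-1-\log\mu_j)\le2\,\mathrm{KL}(Q_\lambda\|\gamma).$$
If $\lambda\le1$, at most $CN\le p/2$ eigenvalues are below $1/2$, and we apply Lemma B.1 with $\varsigma^2=1/2$. If $\lambda>1$, we apply it with $\varsigma=0$. In both cases $d(\varsigma^2+\lambda)/\|\bar\theta\|^2\ge cd/N\ge c/W^2$. This proves (b) for $\hat f_\lambda$.

### B.3 The Laplace approximation

Let $\ell=-\log\sigma$ and $t=1+\log_+(1/\lambda)$. The mode minimizes
$$\mathcal O(\theta)=\tfrac12\|\theta\|^2+\sum_i\ell(v_i\cdot\theta/\sqrt\lambda).$$
Evaluate this at $\sqrt\lambda\,t\,\theta^\circ$. Using $\ell(s)\le\exp(-s)$, $\exp(-t)\le\lambda$ and (2), we obtain $\mathcal O(\hat\theta_\lambda)\le C\lambda t^2N$. In particular $\|\hat\theta_\lambda\|^2\le C\lambda t^2N$. Since $\ell''\le\ell$,
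$$\operatorname{Tr}\mathcal H\le p+C\mathcal O(\hat\theta_\lambda)/\lambda\le Ct^2p .$$
At least half the eigenvalues of $\mathcal H^{-1}$ are therefore at least $\varsigma^2=c/t^2$. It follows that
$$\frac{d(\varsigma^2+\lambda)}{\|\hat\theta_\lambda\|^2}\ge\frac{cd}N\Big(\frac1{\lambda t^4}+\frac1{t^2}\Big)\ge\frac c{W^2},$$
because $\lambda t^4$ is bounded for $\lambda\le1$ and $t=1$ for $\lambda\ge1$. Lemma B.1 completes (b). As $R\ge U$, it also gives (a) for $p\ge C_1N$.

### B.4 Narrow models

Let $p$ be arbitrary and $\theta\ne0$. Apply Lemma A.1(a) to $F'$ with $\eta=1/2$. Since $S_\theta(x^\perp)$ is symmetric,
$$\mathbb P\Big(S_\theta(x^\perp)\le-\frac{\|\theta\|}{2\sqrt p}\Big)\ge\frac1{8T}.$$
The Lipschitz constant of $S_\theta$ is at most $C(1+\sqrt{p/d})\|\theta\|/\sqrt p$. On the displayed event we therefore have $S_\theta(x)<0$ whenever $|z|\le\delta:=c/(1+\sqrt{p/d})$. Given $|z|\le\delta$, the label is a fair sign independent of $x^\perp$. Thus
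$$\mathbb P\big(yS_\theta(x)\le0\ \big|\ |z|\le\delta\big)\ge c\qquad\text{for all }\theta.\tag{5}$$
For either classifier, $R$ is an average over $\theta$ of $\mathbb E\,\sigma(-yS_\theta(x)/\sqrt\lambda)$. By (5) it is at least $c\delta$, and $\delta\ge c/W$ when $p\le C_1N$. Together with (1), this completes (a).

Finally, w.h.p. at least $cn\delta$ samples satisfy $|z_i|\le\delta$. The events in (5) form a class of VC dimension at most $p$. If $n\delta/p$ exceeds a large constant, the VC inequality shows that w.h.p. every $\theta$ has $v_i\cdot\theta\le0$ at one of these samples. Since $n/N=W\ge1$ and $n\sqrt d/N^{3/2}=\kappa$, this condition holds for $p\le cN$. This completes (c). ∎

## C Proof of Theorem 3.2 and Corollary 3.3

In both regimes $\kappa$ is bounded, $d/N\to0$ and $N/p\to0$. Constants may depend on $\Lambda$ and on the quantities held fixed in the regime, but are uniform along the sequence.

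### C.1 The scalar problem

Let $\nu'$ be $W$ times the law of $Wyz$. It has density
$$\sqrt{2/\pi}\,\exp(-t^2/2W^2)\,\mathbb P(\zeta>-t/W)\le1 .$$
In (B), $\nu'=\nu$. In (A), this density converges almost everywhere to that of $\nu$, and $\int t_-^2\,d\nu'\le(\tau W)^3\to0$.

Write $\ell_{\lambda,s}(t)=-\log\mathbb P(sG+\sqrt\lambda\,\xi\le t)$. This function is convex and decreasing in $t$. Uniformly over $\lambda\in[0,\Lambda]$ and $s\in[1,2]$, it is at most $C(1+t^2)$ for $t\le0$ and at most $C\exp(-ct)$ for $t\ge0$.

In (A), $J_\lambda(\omega)=\omega^2/2+\omega^{-1}\sqrt{2/\pi}\int_0^\infty\ell_\lambda$ for $\omega>0$, and it is infinite otherwise. This gives the formulas in Section 3.2. For $t,\lambda>0$ we have $H_\lambda(t)<H_0(t)$, so $J_\lambda^*>J_0^*$.

In (B), $J_\lambda$ is 1-strongly convex, with $J'_\lambda(0)=-2H_\lambda'(0)W^2\,\mathbb E[yz]\in[-W^2,0)$. Hence
$$0<\omega_\lambda\le W^2\qquad\text{in regime (B)}.\tag{6}$$
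In both regimes, $\omega_\lambda$ and $J_\lambda^*$ are continuous on $[0,\Lambda]$. In particular $\omega_\lambda$ is bounded away from zero and infinity there.

### C.2 A reverse Hölder inequality for monotone functions

Chen et al. (2015) prove a Gaussian reverse Hölder inequality under a matrix lower bound on the covariance. The following variant uses the same kind of semigroup argument. Monotonicity lets us impose the bound on nonnegative vectors only.

**Lemma C.1.** *Let $w_0,\dots,w_n\in\mathbb R^p$, with $\|w_i\|\le s$ for $i\ge1$. Suppose that, for some $\varrho\in(0,1]$ and $r\ge0$,*
$$\Big\|w_0+\sum_ia_iw_i\Big\|^2\ge\varrho s^2\|a\|^2-2r\qquad\text{for all }a\ge0 .$$
*Let $L_i(t)=\sigma((t_i+t)/\sqrt\lambda)$, with $t_i\in\mathbb R$ arbitrary. Then, for $g\sim\gamma$,*
$$\mathbb E\Big[\exp(w_0\cdot g)\prod_iL_i(w_i\cdot g)\Big]\ge\exp(-r)\prod_i\big(\mathbb EL_i(sG)\big)^{1/\varrho}.$$

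*Proof.* For $t\in[0,1]$, let $h_i(t,x)=\varrho^{-1}\log\mathbb EL_i^\varrho(x+s\sqrt{1-t}\,G)$. This function is increasing in $x$, and concave in $x$ by Prékopa's theorem. It solves
$$\partial_th_i+\tfrac{s^2}2\big(h_i''+\varrho\,h_i'^2\big)=0 .$$
Let $B_t$ be a Brownian motion in $\mathbb R^p$, and set
$$M_t=\exp\Big(rt+w_0\cdot B_t+\sum_ih_i(t,w_i\cdot B_t)\Big).$$
By Itô's formula, with $a_i=h_i'\ge0$, the drift of $M_t$ equals $M_t$ times
$$r+\frac12\sum_i(\|w_i\|^2-s^2)h_i''+\frac12\Big(\Big\|w_0+\sum_ia_iw_i\Big\|^2-\varrho s^2\|a\|^2\Big)\ge0 .$$
As $h_i\le0$, the process is dominated by the integrable variable $\exp(r+\sup_tw_0\cdot B_t)$. Hence $\mathbb EM_1\ge M_0$. The claim follows because $L_i^\varrho\ge L_i$. ∎

### C.3 Lower bound on the evidence

Take $\lambda\le\Lambda$, $\omega=\omega_\lambda$ and $\theta_0=\Psi(\omega\sqrt Ne,0)$. Then $\|\theta_0\|^2=\omega^2N(1+o_d(1))$, and
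$$v_i\cdot\theta_0=\omega y_i\frac W\kappa\cdot\frac1p\sum_jd\,(f_j\cdot e)\,\phi(f_j\cdot x_i).$$
Given the training set, the summands are independent and have $L^4$ norm at most $C\sqrt d$. By Gaussian integration by parts, their mean is $z_i(\kappa+O(d^{-2/5}))$. Therefore
$$v_i\cdot\theta_0=\omega(Wm_i+\epsilon_i),\qquad \mathbb E_F\,\epsilon_i^4\le C(N/p)^2+o_d(1),$$
where $\epsilon_i$ does not depend on $\lambda$.

We claim that, uniformly over $\lambda\le\Lambda$ and $s\in[1,2]$,
$$\frac1N\sum_i\ell_{\lambda,s}(v_i\cdot\theta_0)=\int\ell_{\lambda,s}(\omega_\lambda t)\,\nu(dt)+o(1).\tag{7}$$
As $\mathbb E\epsilon^4\to0$, the function
$$t\mapsto\mathbb E\sup_{\lambda,s}\big|\ell_{\lambda,s}(\omega_\lambda(t+\epsilon))-\ell_{\lambda,s}(\omega_\lambda t)\big|$$
tends to zero locally uniformly. It is bounded by $C(1+t_-^2)/(1+t_+)^2$, as one sees for $t\ge1$ by splitting on $|\epsilon|\le t/2$. By Section C.1, this envelope has uniformly small tails under $\nu'$. Markov's inequality therefore lets us discard the $\epsilon_i$. The uniform law of large numbers and the convergence of $\nu'$ to $\nu$ then give (7).

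Fix a small $\eta>0$. Let $\Pi$ project onto $\{Fq:q\perp e\}$, and let $D=I-(1-\eta)\Pi$. Comparing densities shows that $\gamma$ dominates $\eta^d$ times the law of $Dg$. Shifting by $\theta_0$ and then using this domination gives
$$Z_\lambda\ge\eta^d\exp(-\|\theta_0\|^2/2)\;\mathbb E\Big[\exp(-D\theta_0\cdot g)\prod_i\sigma\Big(\frac{v_i\cdot\theta_0+Dv_i\cdot g}{\sqrt\lambda}\Big)\Big].$$

We check the hypotheses of Lemma C.1 for $w_0=-D\theta_0$ and $w_i=Dv_i$. The contraction $D$ multiplies $Fx_i^\perp$ by $\eta$, so $\|w_i\|\le s:=1+C\eta$. For $a\ge0$,
$$\Big\|w_0+\sum_ia_iw_i\Big\|\ge\Big\|(I-\Pi)\Big(\sum_ia_iv_i-\theta_0\Big)\Big\|=\|\Psi(q,a)\|$$
for some $q$ with $e\cdot q=e\cdot q(a)-\omega\sqrt N$. By (4), $\beta(a)\le\|q\|+\omega\sqrt N+2\|a\|$. Since $N/p\to0$, Lemma A.2 gives, far enough along the sequence,
$$\|\Psi(q,a)\|^2\ge(1-2\eta)\|a\|^2-2\eta N .$$
Lemma C.1 thus applies with $\varrho=(1-2\eta)/s^2$ and $r=\eta N$. It yields
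$$-\log Z_\lambda\le\tfrac12\|\theta_0\|^2+d\log(1/\eta)+\eta N+\varrho^{-1}\sum_i\ell_{\lambda,s}(v_i\cdot\theta_0).$$
Use (7) and $d/N\to0$, and then let $\eta\to0$. Uniformly over $\lambda\le\Lambda$,
$$-\log Z_\lambda\le N(J_\lambda^*+o(1)).\tag{8}$$

### C.4 Upper bound and posterior concentration

For a weight vector $\theta$, now put $\omega=u\cdot e/W$ and $\Delta=\|u^\perp\|$. For $M>0$, define
$$J^M_\lambda(\omega,\Delta)=\frac{\omega^2}2+\int_{|t|\le M}\mathbb E\big[\ell_\lambda(\omega t+\Delta G)\wedge M\big]\,\nu(dt).$$

**Lemma C.2.** *Fix $M$. Uniformly over $\lambda>0$, bounded $K\ge0$ and Borel sets $\mathcal B$ on which $J_\lambda^M\ge K$,*
$$Z_\lambda\,Q_\lambda\big((\omega,\Delta)\in\mathcal B\big)\le\exp\big(-N(K-o(1))\big).$$

*Proof.* Drop the likelihood factors outside $\mathcal I=\{i:b_i\le M\}$. Put $k=d+|\mathcal I|\le d+N(1+M)$, so that $k/p\to0$.

Under $\gamma$, the vector
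$$\Big(\sqrt d\,u/\kappa,\ \big(\theta\cdot\psi(Fx_i)/\sqrt p\big)_{i\in\mathcal I}\Big)$$
is centred Gaussian. Its covariance is the matrix in Lemma A.1(c), with $B$ the submatrix of $X/\sqrt d$ indexed by $\mathcal I$. For fixed small $\eta$, its spectrum thus lies in $[1-\eta,1+\eta]$ with probability tending to one. Its density is then at most $\exp(C\eta k)$ times that of $\mathcal N(0,s^2I_k)$, where $s^2=1+\eta$.

Integrate out the last $|\mathcal I|$ coordinates. For the first $d$, use $\mathbb E\exp((1-\eta)\|g\|^2/2)=\eta^{-d/2}$ for $g\sim\mathcal N(0,I_d)$, together with $d\|u\|^2/\kappa^2\ge N\omega^2$. This gives
$$Z_\lambda Q_\lambda(\mathcal B)\le\eta^{-d/2}\exp\Big(C\eta k-\inf_{u:(\omega,\Delta)\in\mathcal B}\Big[\frac{1-\eta}{1+\eta}\frac{N\omega^2}2+\sum_{i\in\mathcal I}\ell_{\lambda,s}(y_iu\cdot x_i)\wedge M\Big]\Big).$$
The function $\ell_{\lambda,s}\wedge M$ is monotone with values in $[0,M]$. The sum is therefore a mixture, of total mass at most $M$, of counts of points $y_ix_i$ in half-spaces of $\mathbb R^d$. By the VC inequality, w.h.p. it differs from its mean given $|\mathcal I|$ by at most $CM\sqrt{d|\mathcal I|}=o(N)$, uniformly in $u$ and $\lambda$.

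Now $yu\cdot x=\omega Wyz+\Delta G$, with $G$ independent of $(y,z)$. Also $|\mathcal I|/N=\nu'[-M,M]+o_d(1)$, and $\nu'\to\nu$ in total variation on $[-M,M]$. Finally, $\ell_{\lambda,s}\wedge M\to\ell_\lambda\wedge M$ as $s\to1$, uniformly in the argument and in $\lambda$, because the distribution functions converge uniformly. Letting $\eta\to0$ proves the lemma. ∎

Fix $\varepsilon>0$. The function $J^M_\lambda(\omega,\Delta)$ extends continuously to $(\lambda,\omega,\Delta)\in[0,\Lambda]\times\mathbb R\times[0,\infty]$, with value $\omega^2/2+M\nu[-M,M]/2$ at $\Delta=\infty$. As $M\to\infty$, it increases to
$$\frac{\omega^2}2+\int\mathbb E\,\ell_\lambda(\omega t+\Delta G)\,\nu(dt),$$
read as $+\infty$ at $\Delta=\infty$. By Jensen's inequality, which is strict for $\Delta>0$, this limit exceeds $J^*_\lambda$ unless $(\omega,\Delta)=(\omega_\lambda,0)$.

Large $|\omega|$ is controlled by $J_\lambda^M\ge\omega^2/2$. The rest of the region $|\omega-\omega_\lambda|+\Delta\ge\varepsilon$ is compact, and it is covered by the increasing open sets $\{J^M_\lambda>J^*_\lambda+1/M\}$. A single $M$ therefore suffices. Lemma C.2 and (8) give, with probability tending to one,
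$$\sup_{\lambda\le\Lambda}Q_\lambda\big(|\omega-\omega_\lambda|+\Delta\ge\varepsilon\big)\le\exp(-c_\varepsilon N).\tag{9}$$
The same compactness argument gives $J^M_\lambda\ge J^*_\lambda-\varepsilon$ everywhere for large $M$. With Lemma C.2 and (8), this proves the formula for $\log Z_\lambda$.

### C.5 Evidence tuning

The variable $G+\Delta G'+\sqrt\lambda\,\xi$, with $G'$ another independent normal, is symmetric and has density at most $1/(4\sqrt\lambda)$. Also $\ell_\lambda\wedge M\ge-\log(H_\lambda+\exp(-M))$. Jensen's inequality gives
$$J^M_\lambda(\omega,\Delta)\ge-\nu[-M,M]\,\log\Big(\frac12+\frac{M|\omega|}{4\sqrt\lambda}+\exp(-M)\Big).$$
We have $\nu(\mathbb R)\log2=J_0(0)>J_0^*$, and $J_\lambda^M\ge\omega^2/2$. We can therefore choose $M$ and then $\Lambda$ so that $J_\lambda^M\ge J_0^*+c$ everywhere, for all $\lambda\ge\Lambda$.

By (8) with $\lambda\downarrow0$, $\sup_\lambda\log Z_\lambda\ge-N(J_0^*+o(1))$. Lemma C.2 thus excludes $\hat\lambda>\Lambda$. In regime (A), the continuous function $J^*_\lambda$ has its unique minimum at zero, so $\hat\lambda=o(1)$.

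### C.6 The predictive distribution

Let $\lambda\le\Lambda$. By (8), $\mathrm{KL}(Q_\lambda\|\gamma)\le CN$. The transport inequality of Talagrand (1996) provides a coupling
$$\theta=g+h,\qquad \theta\sim Q_\lambda,\quad g\sim\gamma,\quad \mathbb E\|h\|^2\le2\,\mathrm{KL}(Q_\lambda\|\gamma)\le CN .$$
Draw $x$ independently, fix a small $\varepsilon>0$, and set
$$G=\frac{g\cdot\psi(Fx^\perp)}{\|\psi(Fx^\perp)\|},\qquad E=\mathbf 1_{\Delta\le\varepsilon}\,u^\perp\cdot x+\frac{h\cdot\psi(Fx^\perp)}{\sqrt p}.$$
Then $G$ is standard normal and independent of $x$, and the pair $(G,E)$ is independent of $z$. By Lemma A.1(a), $\mathbb EE^2\le2\varepsilon^2+CN/p$, which is eventually at most $3\varepsilon^2$. The same lemma and the Poincaré inequality give $\|\psi(Fx^\perp)\|/\sqrt p=1+o_d(1)$ in probability.

By (3) and (9), outside an event of probability $o_d(1)$,
$$|S_\theta(x)-\omega_\lambda Wz-G|\le\varepsilon(1+W|z|)+|E| .$$
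Put $Y=G+\sqrt\lambda\,\xi$. Given $x$, the numbers $\hat f_\lambda(x)$ and $H_\lambda(\omega_\lambda Wz)$ are the probabilities that $S_\theta(x)+\sqrt\lambda\,\xi$ and $\omega_\lambda Wz+Y$ are positive. Hence
$$\mathbb E_x|\hat f_\lambda(x)-H_\lambda(\omega_\lambda Wz)|\le\mathbb P\big(|\omega_\lambda Wz+Y|\le\varepsilon(1+W|z|)+|E|\big)+o_d(1).$$
Take $\varepsilon\le\frac12\min_{\lambda\le\Lambda}\omega_\lambda$. Given $(Y,E)$, the last event confines $Wz$ to an interval of length at most $C(\varepsilon(1+|Y|)+|E|)$. The density of $Wz$ is at most $1/W$, so its probability is at most $C\varepsilon/W$. The $o_d(1)$ term is negligible even after multiplication by $W$, because $d\to\infty$ first. All bounds are uniform in $\lambda\le\Lambda$, and $\varepsilon$ is arbitrary. This proves Theorem 3.2. ∎

### C.7 Proof of Corollary 3.3

For $W|z|\ge\delta$, we have $|H_\lambda(\omega_\lambda Wz)-\frac12|\ge c_\delta$. Theorem 3.2 and Markov's inequality give $W\,\mathbb P(\hat y\ne\operatorname{sign}z)\le\delta+o(1)$ for every $\delta>0$. Thus $W|\mathcal E-\mathcal E_\star|=o(1)$.

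In regime (A), $\mathcal E_\star\le\mathbb P(|z|\le|\zeta|)\le\tau$, so $W\mathcal E=o(1)$. Moreover,
$$WU=W\,\mathbb EH_\lambda(-\omega_\lambda W|z|)+o(1)=K_\lambda+o(1),$$
and (1) gives the same limit for $W\,\mathrm{ECE}$. With probability at least $c/W$, the value $H_\lambda(\omega_\lambda Wz)$ lies in the middle third of $[a,b]$. Theorem 3.2 then gives $\mathbb P(f\in[a,b])\ge c/W$. On the other hand, $\mathbb P(y=-1,f\in[a,b])\le\mathcal E$. This proves (i).

In regime (B), (6) gives $\mathbb E|H_\lambda(\omega_\lambda Wz)-\frac12|\le W^3$. Hence $\frac12-U=\mathbb E|f-\frac12|\le W^3+o(1)$, and (1) proves (ii). ∎

## D Proof of Proposition 3.4

Letting $T\to\infty$ gives loss $\log2$. We may therefore assume $n,p\ge d$ and discard events of vanishing probability.

The stationarity equation for $\hat\theta_\lambda$ shows that $2\sqrt\lambda\,\hat\theta_\lambda\to\sum_iv_i$ as $\lambda\to\infty$. By continuity of the loss, it suffices to bound the loss of some positive multiple of
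$$\theta=\frac d{\mu\kappa^2n}\sum_iv_i,\qquad \mu=\mathbb E[yz]=\mathbb E\big[|z|\mathbf 1_{|\zeta|<|z|}\big]\ge c .$$
The last inequality uses $\tau\le1$.

Condition on $F$. Since $y$ is centred and independent of $x^\perp$, Lemma A.1(b) gives $\|\mathbb E\,y\psi(Fx)\|=o_d(1)$. By (3), the matrix $\Omega=\mathbb E\varphi\varphi^\top$ satisfies $\|\Omega\|\le C/d$ and $\operatorname{Tr}\Omega\le C$. Up to a term whose score has $L^2$ norm $o_d(1)$, the mean of $\theta$ is therefore $\theta_1=dFe/(\kappa\sqrt p)$.

We have $u(\theta_1)=(d/p)F^\top Fe$, so w.h.p. $\|u(\theta_1)-e\|^2+\|\theta_1\|^2/p\le Cd/p$. The fluctuation of $\theta$ contributes at most $Cd^2\operatorname{Tr}(\Omega^2)/n\le Cd/n$ to the mean squared score. By Lemma A.1(a), $\delta=\|S_\theta(x)-z\|_{L^2}$ thus satisfies
$$\mathbb E[\delta^2\mid F]\le C(d/n+d/p).$$

If $\delta>1/4$, the trivial bound $\log 2\le C\delta$ suffices. Otherwise, Lemma A.1(a) and (3) give $S_\theta(x)=(u\cdot e)z+Y+o_d(1)$ in $L^2$. Here $u\cdot e\in[\frac12,\frac32]$, and $Y=S_\theta(x^\perp)$ has $\|Y\|_{L^2}\le2\delta$. Since $yz\ge|z|-2|\zeta|$,
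$$y\big((u\cdot e)z+Y\big)\ge|z|/2-A,\qquad A=3|\zeta|+|Y|,$$
and $A$ is independent of $z$.

Take $w=(\tau+\delta+\sqrt{d/n})^{-1}$, which is bounded as $d\to\infty$. The logistic loss $\ell$ is 1-Lipschitz. Integrating over $z$ first gives
$$\mathbb E\,\ell(wyS_\theta(x))\le\frac Cw\big(1+w^2\,\mathbb EA^2\big)+o_d(1)\le C\big(\tau+\delta+\sqrt{d/n}\big)+o_d(1).$$
Averaging over the training set and $F$ proves the proposition. ∎
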